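# The optimal dimension exponent for composite log-concave sampling is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $\pi\propto e^{-f-g}$ on $\mathbb R^d$ when the convex function $g$ is available only through its restricted Gaussian oracle (RGO). Liu and Chewi showed that $\widetilde O(\sqrt d)$ calls suffice at constant condition number. For $g=0$, it has since been shown that $d^{o(1)}$ gradient queries suffice. We prove that no such improvement is possible for composite targets: every randomized adaptive algorithm needs $d^{1/2-o(1)}$ RGO calls. This holds even if $f$ is known in full, $I\preceq\nabla^2f\preceq 2I$, the minimizer of $f+g$ is given, and each call may use any center and any step size.

## 1 Introduction

In composite optimization, a non-smooth term is harmless once its proximal map is available. If $f$ is smooth and strongly convex with condition number $\kappa$, and $g$ is convex, then the proximal gradient method minimizes $f+g$ in $O(\kappa\log(1/\varepsilon))$ steps, in every dimension.

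For sampling from $\pi\propto e^{-f-g}$, the role of the proximal map is played by the restricted Gaussian oracle [LST21]. Given $h>0$ and $y\in\mathbb R^d$, it returns a draw from
$$\mathrm{RGO}_{g,h,y}(x)\propto\exp\Big(-g(x)-\frac{\|x-y\|^2}{2h}\Big).$$
The first high-accuracy samplers built on this oracle had linear dependence on $d$ [LST21, MFWB22]. Liu and Chewi [LC26] reduced the cost to $\widetilde O(\kappa\sqrt d\log^4(1/\varepsilon))$ by linearizing $f$ inside the RGO and applying a Metropolis correction.

At the time, $\sqrt d$ was also the best high-accuracy rate for $g=0$. That rate then fell to $d^{1/3}$ [CCRZ26] and $d^{1/4}$ [CCLZ26], and at constant accuracy to $d^{o(1)}$ [Ope26]. One may therefore suspect that the $\sqrt d$ in [LC26] is only the price of using $f$ through its linearization. To test this, we remove every restriction on $f$ and ask:

> *If the sampler is handed the smooth term in full, how many RGO calls does it still need?*

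### 1.1 Contributions

We show that the answer is $d^{1/2+o(1)}$. Thus the dimension exponent of the sampler of [LC26] is optimal among all algorithms. Unlike in optimization, the composite problem is polynomially harder than the smooth one.

| Problem ($\kappa=2$, constant accuracy) | Oracle counted | Upper bound | Lower bound |
|---|---|---|---|
| Composite optimization | $\mathrm{prox}_g$ | $O(1)$ | |
| Sampling with $g=0$ | $\nabla f$ | $d^{o(1)}$ [Ope26] | $e^{\Omega(\log^{1/3}d)}$ [ZS26] |
| Composite sampling | $\mathrm{RGO}_g$ | $\widetilde O(\sqrt d)$ [LC26] | $d^{1/2-o(1)}$ **(this paper)** |

The main new tool is a deterministic masking lemma. It says that on any set with suitable covering numbers, a slowly varying Gaussian field can be imitated cheaply by rapidly varying ones, even if those have been revealed on part of the set.

### 1.2 Other related works

**Lower bounds for sampling.** Gradient lower bounds for Gaussian targets appear in [CdDPL+24], and lower bounds for smoothed score oracles appear in [XP26]. We are not aware of a published lower bound on the number of RGO calls in composite sampling.

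The closest work in technique is that of Zhou and Suzuki [ZS26]. They also use layers of Gaussian tensor fields protected by gates, condition on adaptive linear measurements, and control the target by a second moment argument. Their recursion doubles the cost with each layer and yields a subpolynomial bound for the gradient oracle. Ours propagates covering numbers at all scales.

**Composite sampling.** Other oracle models for non-smooth terms are studied in [FYC23, DL26].

**Borrowed techniques.** Hiding terms behind a maximum goes back to Nemirovski [Nem94]. Our simulation of the RGO from function values follows Gopi, Lee and Liu [GLL22], with noise treated as in pseudo-marginal methods [AR09]. Log-determinant bounds on adaptively gathered information are standard for Gaussian processes [SKKS10]. The masking lemma combines the trace argument behind Vybíral's Schur product inequality [Vyb20] with counting operators of the kind used by Pickl [Pic11].

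## 2 Preliminaries

### 2.1 Oracle model

An algorithm knows $f$ and may use unlimited computation and randomness. In each call it chooses $(h,y)$ based on the past and receives a fresh sample from $\mathrm{RGO}_{g,h,y}$. It has no other access to $g$.

### 2.2 Standard facts

We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$.

**Fact 2.1 (Adaptive measurements).** Let $G$ be a standard Gaussian vector. Observe a bounded number of linear functionals of $G$, choosing each one, and when to stop, from earlier observations and independent randomness. Let $\mathcal V$ be their span. Given the observations and this randomness, $G-P_{\mathcal V}G$ is standard Gaussian on $\mathcal V^\perp$.

This follows by induction on the number of measurements.

**Fact 2.2 ([CCSW22, Theorem 3]).** Let $\nu$ be $\alpha$-strongly log-concave. One step of the proximal sampler with step size $\tau$ draws $y\sim\mathcal N(x,\tau I)$ and then $x'\propto\nu(x')e^{-\|x'-y\|^2/(2\tau)}$. It contracts $\mathsf{KL}(\cdot\|\nu)$ by the factor $(1+\alpha\tau)^{-2}$.

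**Fact 2.3 ([LC26, Lemma 5.7]).** If $\nu\propto e^{-V}$ on $\mathbb R^D$ with $V$ convex, then $\mathbb E_\nu e^{(V-\inf V)/2}\le 2^D$.

### 2.3 Parameters and features

Fix an integer $r\ge17$ and put
$$k=r^2,\qquad K=\lfloor(d/k)^{1/(2k)}\rfloor,\qquad n=K^{2k},\qquad \ell=\log K .$$
All limits are as $d\to\infty$ with $r$ fixed, and implied constants may depend on $r$. We write $A\lesssim B$ for $A\le\ell^{O(1)}B$. A quantity is *negligible* if it is $K^{-\omega(1)}$, uniformly in all other data.

For $t\in\mathbb R^n$ and $u=t/\sqrt n$, define the unit vectors
$$\phi(t)=\frac{(\|u\|^2u,\,1)}{\sqrt{1+\|u\|^6}}\in\mathsf E:=\mathbb R^{n+1},\qquad \phi_j(t)=\phi(t)^{\otimes 2K^j}\in H_j:=\mathsf E^{\otimes2K^j}.$$
The first two derivatives of $\phi$ have norms $O(n^{-1/2})$ and $O(n^{-1})$, and $\phi(t)=\phi(0)+O(\|t\|^3)$.

Let $\mathsf d(t,t')=(1-\langle\phi(t),\phi(t')\rangle^2)^{1/2}$. This is a pseudometric, since it is proportional to the Hilbert–Schmidt distance between $\phi(t)^{\otimes2}$ and $\phi(t')^{\otimes 2}$. Moreover,
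$$0\le\langle\phi_j(t),\phi_j(t')\rangle\le\exp(-K^j\,\mathsf d(t,t')^2).\tag{2.1}$$
Let $\mathsf N_j(D)$ be the least number of closed $\mathsf d$-balls of radius $k\ell K^{-j/2}$, with arbitrary centers, that cover $D\subseteq\mathbb R^n$.

## 3 Main results

**Theorem 3.1.** For every $\epsilon>0$ and all sufficiently large $d$, there are a function $f$ with $I\preceq\nabla^2f\preceq2I$, a point $x_*$, and a family $\mathcal G$ of finite convex functions on $\mathbb R^d$ such that:

1. $x_*$ minimizes $f+g$ for every $g\in\mathcal G$.
2. For any algorithm that makes at most $d^{1/2-\epsilon}$ RGO calls in expectation on each $g\in\mathcal G$, there is a $g\in\mathcal G$ on which its output has total variation distance at least $0.99$ from $\pi\propto e^{-f-g}$.

By [LC26, Theorem 3.1], if $I\preceq\nabla^2f\preceq2I$, $g$ is convex and $x_*$ is given, then $\widetilde O(\sqrt d)$ calls achieve any constant accuracy. We obtain the following.

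**Corollary 3.2.** For this class, the optimal number of RGO calls for total variation error $1/10$ is $d^{1/2+o(1)}$.

**Remark 3.3.**

- The algorithm need not be a Markov chain, and it may use different step sizes in different calls.
- The function $\tilde f=f-\frac12\|\cdot\|^2$ is convex and $1$-smooth, and $\pi=\mathrm{RGO}_{\tilde f+g,1,0}$. So a single RGO call for $\tilde f+g$ can cost $d^{1/2-o(1)}$ RGO calls for $g$. The analogous proximal map needs only $O(\log(1/\varepsilon))$ proximal calls for $g$.

The proof is in §5. The hard $g$ is a quadratic plus a smoothed maximum of public and hidden terms, arranged in levels.

- Small oscillations in $f$ switch the public terms off under $\pi$. An RGO call with a large step size cannot resolve these oscillations, so it sees only the higher levels.
- The hidden terms are built from Gaussian fields called *gates*. Under $\pi$, the gates lie far in their tails. A level is visible only at points where the gates of the next level lie in their tails.
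- Finer fields called *masks* prevent the algorithm from learning a gate cheaply by finite differences. Each mask has hidden terms of its own, which dominate the maximum if the algorithm makes that mask large.

The exponent $1/2$ arises because a unit-variance field with gradient of size $\sqrt\lambda$ can have Hessian of size $\lambda/\sqrt d$. Convexity thus leaves room for $\lambda$ up to about $\sqrt d$.

## 4 A masking lemma

We state the main tool separately because it involves no sampling. In the application, $X$ is the set where a masked field is observed. The set $D_{j,m}$ is where the mask of scale $j$ and amplitude $K^{-m/2}$ is exposed.

**Lemma 4.1 (Masking).** Let $1\le j_0<J<k$ and $0<B<K^{2k}$. For $j_0<j\le J$ and $0\le m\le3k$, let $D_{j,m}\subseteq\mathbb R^n$ satisfy
$$\mathsf N_j(D_{j,m})\le BK^{j-m},$$
where $D_{j,0}=X$ for every $j$. Then there are linear maps $L_{j,m}:H_j\to H_{j_0}$, for $j_0<j\le J$ and $1\le m\le3k$, such that:

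1. $\sum_{j,m}K^m\|L_{j,m}\|_{\rm HS}^2\lesssim BK^{j_0+4r+2}$;
2. $\|L_{j,m}\phi_j(t)\|$ is negligible for $t\in D_{j,m}$;
3. $\|\phi_{j_0}(t)-\sum_{j,m}L_{j,m}\phi_j(t)\|^2\lesssim K^{j_0-J+3r+1}$ for $t\in X$.

The proof is in §6. The point is that the cost in (1) is governed by the coarse scale $j_0$, while the error in (3) is governed by the fine scale $J$.

## 5 Proof of the main theorem

We prove a lower bound of $Q:=K^{k-16r}=d^{1/2-8/r+o(1)}$ calls.

### 5.1 The hard instance

A *level* is an integer $i$ with $i_0\le i\le k$, where $i_0=5r$. Write $x=(t,z_{i_0},\dots,z_k,w)$, where $t,z_i\in\mathbb R^n$ and $w$ holds the remaining coordinates.

**Public part.** Put $h_i=K^{i-k}$ and
$$S_i=\frac1{\sqrt n}\sum_{a=1}^n\sin\frac{\ell z_{i,a}}{\sqrt{h_i}},\qquad p_i=K^i-\frac{K^{i/2}}{\ell}S_i,$$
$$f=\frac34\|x\|^2-4\ell\sum_iK^{i/2}S_i,\qquad g_0=\frac{\|t\|^2+\|w\|^2}2+\sum_i\frac{\|z_i\|^2}{2h_i}.$$
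We have $\|\nabla S_i\|\le\ell/\sqrt{h_i}$ and $\|\nabla^2S_i\|\le\ell^2K^{-i}$. Hence $I\preceq\nabla^2f\preceq2I$, $\|\nabla p_i\|\le K^{k/2}$, and $\|\nabla^2p_i\|=o(1)$.

**Fields.** Each field $F$ has a birth level $b_F$, a scale $j_F$, a weight $s_F$ and an offset $c_F$. As a function it is
$$F(t)=\langle G_F,\phi_{j_F}(t)\rangle,$$
where the $G_F$ are independent standard Gaussian tensors. There are two kinds of field.

- For each level $i$ and $1\le j\le k-i$, the *gate* $T_{i,j}$ has birth level $i$, scale $j$, weight $s=\ell K^{i/2}$ and offset $4K^i/s$.
- For each field $F$, level $i\ge b_F$, scale $j_F<j\le k-i$ and $1\le m\le3k$, the *mask* $M_{F,i,j,m}$ has birth level $i$, scale $j$, weight $\ell K^{-m/2}s_F$ and offset $0$.

Scales strictly increase in this recursion, so there are $O(1)$ fields. Every field satisfies
$$b_F+j_F\le k,\qquad s_F\le\ell K^{b_F/2}.\tag{5.1}$$

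**Pieces.** Let $\xi$ be a vector indexed by the fields. For $i\ge b_F$, the *piece* $(F,i)$ has level $i$ and value
$$P_{F,i}(\xi)=s_F\Big(\xi_F+c_F+\sum_{j,m}K^{-m/2}\,\xi_{M_{F,i,j,m}}\Big).$$
Put $\mu_i(\xi)=\max_{b_F\le i}s_F|\xi_F+c_F|$ and $U_i(\xi)=\max_{b_F\le i}|P_{F,i}(\xi)|$. The masks contribute at most $3k^2\mu_i/\ell\le\mu_i/100$ to a piece of level $i$. Therefore
$$0.99\,\mu_i\le U_i\le1.01\,\mu_i.\tag{5.2}$$

**The function $g$.** Let $\eta_{F,i}\sim\mathcal N(0,1/K)$ be independent, and define
$$\Psi(\xi,p,\eta)=\max\Big\{0,\ \max_ip_i,\ \max_{(F,i)}2^i\big(|P_{F,i}(\xi)+\eta_{F,i}|-K^i\big)\Big\}.$$
The entries of the last maximum are the *hidden terms*. With $\xi(t)=(F(t))_F$, set
$$\Phi(\xi,p)=-\log\mathbb E_\eta e^{-\Psi(\xi,p,\eta)},\qquad W(x)=\Phi(\xi(t),p(z)),\qquad g=g_0+W.$$
By Prékopa's theorem, $\Phi$ is convex. It is $2^ks_F$-Lipschitz in $\xi_F$ and $1$-Lipschitz in $p_i$.

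**Lemma 5.1 (Active pieces).** Let $\|\eta\|_\infty\le1$. Suppose that $(F,i)$ gives a largest hidden term, with value $v\ge0$. Then $s_F|\xi_F+c_F|\ge0.9K^i$. If $i<k$, then also $v\le3\cdot2^kK^{i+1}$, and $s_T|\xi_T|\ge K^{i+1}$ for every gate $T$ born at level $i+1$.

*Proof.* Put $u=|P_{F,i}+\eta_{F,i}|\ge K^i$. By maximality, $|u-U_i|\le1$. Hence
$$s_F|\xi_F+c_F|\ge u-1-\mu_i/100\ge0.9K^i.$$
Comparing with level $i+1$ and using $\mu_i\le\mu_{i+1}$ gives
$$2\,(0.99\mu_{i+1}-1-K^{i+1})\le u-K^i\le1.01\mu_{i+1}.$$
Thus $\mu_{i+1}\le2.1K^{i+1}$. Both remaining claims follow, since $s_Tc_T=4K^{i+1}$. ∎

### 5.2 Convexity and the minimizer

**Lemma 5.2.** With probability $1-o(1)$, every field satisfies
$$\sup_t s_F\|\nabla F\|\lesssim K^{k/2},\qquad\sup_ts_F\|\nabla^2F\|=o(1).$$
On this event, $g$ is $\frac12$-strongly convex, and $f+g$ is minimized at $x_*:=\arg\min(f+g_0)$.

*Proof.* Let $q=2K^{j_F}$ and $H(u)=\langle G_F,u^{\otimes q}\rangle$. For orthonormal $u,v\in\mathsf E$, the variables $H(u)$, $\langle\nabla H(u),v\rangle$ and $\nabla^2H(u)[v,v]$ have variances $1$, $q$ and $2q(q-1)$. Each is $q^{O(1)}$-Lipschitz in $(u,v)$ as an element of $L^2$. By Dudley's entropy bound and Markov's inequality, with probability $1-o(1)$ their suprema are $\lesssim\sqrt n$, $\sqrt{qn}$ and $q\sqrt n$, respectively.

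The map $\phi$ takes values in the sphere, and $\langle\nabla H(u),u\rangle=qH(u)$. The chain rule therefore gives $\|\nabla F\|\lesssim\sqrt q$ and $\|\nabla^2F\|\lesssim q/\sqrt n$. By (5.1), $s_F\|\nabla F\|\lesssim K^{k/2}$ and $s_F\|\nabla^2F\|\lesssim K^{-b_F/2}$.

Write $\Phi$ as a supremum of affine functions whose slopes obey its Lipschitz bounds. Then $W$ is a supremum of functions with Hessian $o(1)$. Since $\nabla^2g_0\succeq I$, the function $g$ is $\frac12$-strongly convex.

For the minimizer, put $\epsilon_i=4\ell K^{i/2-k}$ and $\sigma_i^2=(1+3h_i/2)^{-1}\in[2/5,1]$. At $x_*$ we have $t=0$, and each $\theta=\ell z_{i,a}/\sqrt{h_i}$ solves $\theta=\epsilon_i\ell^2\sigma_i^2\cos\theta$. Since $\epsilon_i\ell^2\to0$, this gives $\sin\theta\ge\epsilon_i$, and so $p_i<0$. Near $x_*$, therefore, $W$ does not depend on $z$, and $W(x)=W(x_*)+O(\|t\|^3)$. Hence $x_*$ is a critical point of the convex function $f+g$. ∎

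We call the realizations in this event *regular*. They form the family $\mathcal G$.

### 5.3 Concentration under the target

Let $T_*=T_{i_0,1}$, and define the test set
$$\mathcal A=\{x:s_{T_*}|T_*(t)|\ge K^{i_0}\}.$$

**Lemma 5.3.** $\mathbb E\,\pi(\mathcal A)=1-o(1)$, where the expectation is over the fields.

*Proof.* Let $\pi_0\propto e^{-f-g_0}$ and $\mathcal O=\{p_i\le0\text{ for all }i\}$. Under $\pi_0$, the variables $\ell z_{i,a}/\sqrt{h_i}$ are independent, with law $\mathcal N(0,\ell^2\sigma_i^2)$ tilted by $e^{\epsilon_i\sin\theta}$. The mean of $\sin\theta$ under this law is $(\frac12+o(1))\epsilon_i$. So $S_i$ has mean $(2+o(1))\ell K^{i/2}$ and variance at most $1$, and $\pi_0(\mathcal O)=1-o(1)$.

*Step 1: the normalizing constant.* Let $Z=\int e^{-W}\,d\pi_0$. Restricting to $\mathcal O$ and $\|\xi\|_\infty,\|\eta\|_\infty\le1$ shows that $\mathbb EZ\ge e^{-K^{k+1}}$.

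For fixed $x,x'$, interpolate the correlation between $F(t)$ and $F(t')$ from zero to its true value. Gaussian integration by parts and the Lipschitz bounds on $\Phi$ give
$$\mathbb Ee^{-W(x)-W(x')}\le\exp\Big(\sum_F4^ks_F^2\langle\phi(t),\phi(t')\rangle^{2K^{j_F}}\Big)\,\mathbb Ee^{-W(x)}\,\mathbb Ee^{-W(x')}.$$
Under $\pi_0\otimes\pi_0$, the vectors $t,t'$ are independent $\mathcal N(0,\frac25I)$. Thus $\langle\phi(t),\phi(t')\rangle$ concentrates at $1/1.064$, and its absolute value is at most $0.95$ outside probability $e^{-\Omega(n)}$. In that case the exponent is $o(1)$. Since $W\ge0$ and $n\gg K^{k+1}$, we obtain $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$. Consequently,
$$\mathbb E\,\pi(\mathcal A^{\mathsf c})\le\frac{\mathbb E[Z\,\pi(\mathcal A^{\mathsf c})]}{\mathbb EZ}+o(1).$$

The ratio is the probability that $s_{T_*}|\xi_{T_*}|<K^{i_0}$ under the law proportional to $e^{-\Phi(\xi,p(z))-\|\xi\|^2/2}\,d\xi\,\pi_0(dz)$. We may replace $\Phi$ by $\Psi(\cdot,\cdot,0)$, since they differ uniformly by $o(1)$.

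Put $\Psi_0(\xi)=\Psi(\xi,0,0)$. Then $\Psi(\xi,p,0)\ge\Psi_0(\xi)$, with equality on $\mathcal O$. So $\mathcal O$ still has probability $1-o(1)$. Given $\mathcal O$, the vector $\xi$ has density proportional to $e^{-V}$, where $V=\frac12\|\xi\|^2+\Psi_0$.

*Step 2: $V-\inf V\ge\Psi_0/2$.* Fix $\xi$. Put $v=\Psi_0(\xi)$ and $\tau_i=\min(1,v/K^i)$, and define $\xi'$ by
$$\xi'_F+c_F=(1-\tau_{b_F})(\xi_F+c_F).$$
In a piece of level $i$, the mask part shrinks by the factor $1-\tau_i$, and the remaining part shrinks at least as much. The mask part is at most $U_i(\xi)$ in absolute value. Hence
$$U_i(\xi')\le(1-\tau_i)U_i(\xi)\le(1-\tau_i)(K^i+v)\le K^i,$$
so $\Psi_0(\xi')=0$. By convexity, $(\xi'_F)^2\le\xi_F^2+\tau_{b_F}c_F^2\le\xi_F^2+16v/\ell^2$. Thus $V(\xi')\le V(\xi)-v/2$.

By Fact 2.3, $\Psi_0\le\ell$ with probability $1-o(1)$. Then (5.2) gives $\mu_{i_0}\le2K^{i_0}$, and so $s_{T_*}|\xi_{T_*}|\ge2K^{i_0}$. ∎

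### 5.4 Simulating the RGO

A *probe* at $x$ with floor $a\ge0$ draws a fresh $\eta$ and returns $\Psi_a:=\max\{a,\Psi(\xi(t),p(z),\eta)\}$. Let
$$a(h)=\tfrac12\max\{K^i:h_i\le h\},$$
with $a(h)=0$ if no level qualifies.

**Lemma 5.4.** There is a procedure that accesses the fields only through $\lesssim1+K^{k+1}\min(h,1)$ probes with floor $a(h)$ and has the following property. For every regular realization and every $(h,y)$, its output is within negligible total variation distance of $\mathrm{RGO}_{g,h,y}$.

*Proof.* Let $\gamma\propto\exp(-g_0-\|\cdot-y\|^2/(2h))$, a known Gaussian, and let $a=a(h)$. Let $\nu$ and $\nu_a$ be the tilts of $\gamma\otimes\mathrm{law}(\eta)$ by $e^{-\Psi}$ and $e^{-\Psi_a}$. The RGO is the $x$-marginal of $\nu$.

*Adding the floor.* Suppose $a=K^i/2$, so that $h\ge h_i$. Under $\gamma$, the variables $\ell z_{i,1}/\sqrt{h_i},\dots,\ell z_{i,n}/\sqrt{h_i}$ are independent Gaussians of variance at least $\ell^2/2$. Whatever their means, $|\mathbb E_\gamma S_i|\le\sqrt n\,e^{-\ell^2/4}$. Also, $S_i$ is $1$-sub-Gaussian by Hoeffding's lemma.

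Under $\nu$ or $\nu_a$, condition on everything except $z_i$. The conditional law of $z_i$ is its $\gamma$-law tilted by the exponential of an $L$-Lipschitz function of $S_i$, where $L=K^{i/2}/\ell$. So the event $S_i\ge\ell K^{i/2}/2$ has probability at most
$$\frac{\mathbb E_\gamma[e^{L|S_i|}\,\mathbf 1\{S_i\ge\ell K^{i/2}/2\}]}{\mathbb E_\gamma e^{-L|S_i|}}\le e^{O(L^2)-\Omega(\ell^2K^i)},$$
which is negligible. Off this event $p_i\ge a$, so $\Psi_a=\Psi$. Hence $\nu$ and $\nu_a$ are negligibly close.

*Outer loop.* By the argument of Lemma 5.2, the $x$-marginal of $\nu_a$ is $\alpha$-strongly log-concave with $\alpha=\frac12+\frac1h$. The function $\Psi_a$ is $\Lambda$-Lipschitz in $x$ with $\Lambda^2\lesssim K^k$. By the log-Sobolev inequality, the KL divergence of $\gamma$ from this marginal is at most $\Lambda^2$.

Run the proximal sampler from $\gamma$ with $\tau=K^{-k-1}$. By Fact 2.2, the error is negligible after $\lceil\ell^2(1+1/(\alpha\tau))\rceil\lesssim1+K^{k+1}\min(h,1)$ steps.

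*Inner loop.* Each step needs the $x$-marginal of a known Gaussian on $(x,\eta)$ tilted by $e^{-\Psi_a}$. This Gaussian has covariance at most $\tau I$ in $x$ and $I/K$ in $\eta$. In standardized coordinates, $\Psi_a$ has squared Lipschitz constant $\lesssim1/K$. It therefore lies within $1/2$ of its Gaussian mean outside an event of negligible probability. By Cauchy–Schwarz, the same holds under the tilted law.

Probe one Gaussian draw and call the answer $\Psi'$. Then probe up to $\lceil\ell^2\rceil$ further draws, accepting each with probability $\min(1,e^{\Psi'-\Psi_a-1})$, and return the first one accepted. Outside negligible events the exponent lies in $[-2,0]$. This is therefore rejection sampling with acceptance probability at least $e^{-2}$, and its error is negligible. ∎

### 5.5 Reduction to linear measurements

Fix an algorithm that makes at most $Q$ calls, and replace each call by the procedure of Lemma 5.4. Treat the output as one last probe, which needs no answer. There are at most $K^{O(1)}$ probes. Let $t_1,t_2,\dots$ be their $t$-components.

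A *reading* of the piece $(F,i)$ at probe $q$ is the number $P_{F,i}(\xi(t_q))+\eta_{F,i}$. Up to a known offset, it is a linear functional of the standard Gaussian vector $G$ that consists of all the tensors and all the normalized noises.

Let $\hat\xi_q$ be the conditional mean of $\xi(t_q)$, given the randomness of the algorithm and simulator and all earlier readings. We answer probe $q$, with floor $a$, as follows.

- Read each piece that gives a largest hidden term, of value at least $a$, for *some* $(\xi,\eta)$ with $\|\xi-\hat\xi_q\|_\infty\le\ell$ and $\|\eta\|_\infty\le1$.
- Return the maximum of $a$, the $p_i$, and the hidden terms that were read.

The pieces to read are determined by the past, so Fact 2.1 applies. Conditional variances of field values are at most $1$. Outside negligible probability, therefore, all probes satisfy
$$\|\xi(t_q)-\hat\xi_q\|_\infty\le\ell\tag{5.3}$$
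and $\|\eta\|_\infty\le1$. In that case every answer is correct.

For $i\ge b_F$, define
$$D_{F,i}=\{t_q:s_F|\hat\xi_{q,F}|\ge K^i/2\},\qquad D_F=D_{F,b_F},\qquad D_{F,k+1}=\varnothing.$$
Lemma 5.1 and (5.1) give three properties that hold on every run.

- **(R1)** If $(F,i)$ is read at $t_q$, and either $F$ is a mask or $i>b_F$, then $t_q\in D_{F,i}$.
- **(R2)** If a piece of level $i<k$ is read at $t_q$, then $t_q\in D_T$ for every gate $T$ born at level $i+1$.
- **(R3)** The number of readings at levels at most $i$ is $\lesssim QK^{i+3}$.

To see (R3), note that such a reading forces $\min(h,1)\le K^{i+2-k}$. This is trivial if $i+2\ge k$. Otherwise it follows from $a(h)\le3\cdot2^kK^{i+1}<K^{i+2}/2$. Now apply the probe count of Lemma 5.4.

### 5.6 Bounding the information

Put $\delta=K^{-11r}$. We will show that, with high probability,
$$\mathsf N_{j_F}(D_F)\le\delta\,s_F^2K^{b_F+j_F}\qquad\text{for every field }F.\tag{5.4}$$
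Stop the run at the first probe whose point violates (5.4), *before* taking its readings. From now on we study this stopped run. All of its readings are taken at points of a history that satisfies (5.4).

Fix a field $F$ and a level $i\ge b_F$. Let $H_F\cong H_{j_F}$ be the space of coordinates of $G_F$. Call the pieces $(F,i')$ with $i'>i$ *high*. Let $\mathcal V_0$ be the span of the functionals of all readings of non-high pieces, together with all coordinates of the masks of the high pieces.

Define a quadratic form on $H_F$ by
$$\Gamma(u)=\min\{\|y\|^2:y\perp H_F,\ u+y\perp\mathcal V_0\}.$$
This is the cost of concealing a shift of $G_F$ by shifting other coordinates. It is finite, since each reading has its own noise coordinate.

**Lemma 5.5 (Concealment is cheap).** On every stopped run, $\operatorname{tr}\Gamma\lesssim\delta K^{2i+b_F+j_F-1}$.

*Proof.* There are $O(1)$ non-high pieces that contain $F$. They are the pieces $(F,i')$ with $i'\le i$ and, if $F$ is a mask, the piece it masks. All have level at most $i$, and their masks are disjoint, so we treat them separately. Put $J=k-i-1$ and $B=\delta K^{2i+3}<K^{2k}$.

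Suppose first that $J>j_F$. Let $X$ be the set of points where a piece of level at most $i$ was read. By (R2) and (5.4), $\mathsf N_j(X)\le BK^j$ for $j\le J$.

The piece under consideration has a mask $M$ of each scale $j\in(j_F,J]$ and each index $m$. Let $D_{j,m}$ be the set of points where some piece $(M,i')$ was read. Since $s_M^2\le\ell^4K^{i-m}$, (R1) and (5.4) give $\mathsf N_j(D_{j,m})\le BK^{j-m}$. So Lemma 4.1 applies with $j_0=j_F$.

Let $\lambda\le1$ be the coefficient of $F$ inside the bracket that defines the piece. When $G_F$ is shifted by $u$, shift each such $G_M$ by $-\lambda K^{m/2}L_{j,m}^{\mathsf T}u$. Cancel all remaining changes to readings with the noise coordinates, where a change of size $\Delta$ costs $K\Delta^2$. Summing over an orthonormal basis of vectors $u$, we find three costs.

- The mask shifts cost $\lesssim BK^{j_F+4r+2}=\delta K^{2i+j_F+4r+5}$, by Lemma 4.1(1).
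- Readings of the pieces $(M,i')$ cost a negligible amount, by Lemma 4.1(2).
- Readings of the piece itself cost, by Lemma 4.1(3), (R3) and (5.1),
$$\lesssim QK^{i+3}\cdot Ks_F^2\cdot K^{j_F-J+3r+1}\lesssim\delta K^{2i+j_F+b_F-2r+6}.$$

No other functional in $\mathcal V_0$ is affected. If instead $J\le j_F$, we use the noise coordinates alone, and the last estimate still holds. Since $b_F\ge5r$ and $r\ge17$, each cost satisfies the claimed bound. ∎

The next lemma turns this into a bound on the number of distant points where $F$ is large. High readings may reveal much about $F$, so we count only points far from them.

**Lemma 5.6 (Counting).** Put $\rho=\ell K^{-j_F/2}$. With probability $1-o(1)$, every $\rho$-separated set $\mathcal Z\subseteq D_{F,i}$ at distance more than $\rho$ from $D_{F,i+1}$ satisfies
$$|\mathcal Z|\lesssim\delta s_F^2K^{b_F+j_F-1}.$$

*Proof.* For the analysis only, reveal the masks of the high pieces at the start. Fact 2.1 still applies. Let $\mathcal H$ be the direct sum of $H_F$ and all noise coordinates of high pieces.

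Modulo the revealed masks, a high reading at $t$ is the functional $s_F\phi_{j_F}(t)+K^{-1/2}e\in\mathcal H$, where $e$ is its own noise coordinate. Let $\mathcal U$ be the span of these functionals. Put $\mathcal V=\mathcal V_0+\mathcal U$ and $\hat G=P_{\mathcal V}G$, and define
$$Y=\|(P_{\mathcal H}-P_{\mathcal U})\hat G\|^2=\|P_{\mathcal H}\hat G\|^2-\|P_{\mathcal U}G\|^2.$$

*Step 1: $\mathbb EY\le\mathbb E\operatorname{tr}\Gamma$.* Fact 2.1 gives $\mathbb E\|P_{\mathcal H}\hat G\|^2=\mathbb E\operatorname{tr}(P_{\mathcal H}P_{\mathcal V})$.

Orthonormalize the high functionals in time order to obtain $v_1,\dots,v_N$, and extend this to an orthonormal basis $(v_s)$ of $\mathcal H$. Put
$$\theta_s=\operatorname{dist}\big(v_s,\ \mathcal V_0+\operatorname{span}(v_1,\dots,v_{s-1})\big)^2.$$
Just before the $s$-th high reading, $v_s$ is known, and the observed span is contained in the subspace above. The conditional second moment of $\langle v_s,G\rangle$ is then at least $\theta_s$. Hence $\mathbb E\|P_{\mathcal U}G\|^2\ge\mathbb E\sum_{s\le N}\theta_s$.

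Also, $\|P_{\mathcal V}v_s\|^2=1$ for $s\le N$, and $\|P_{\mathcal V}v_s\|^2\le1-\theta_s$ for $s>N$. Therefore
$$\mathbb EY\le\mathbb E\sum_s(1-\theta_s)\le-\mathbb E\log\prod_s\theta_s.$$
The product is the determinant of the compression of $I-P_{\mathcal V_0}$ to $\mathcal H$. The noise coordinates in $\mathcal H$ are orthogonal to $\mathcal V_0$, so it equals $\det C$, where $C$ is the compression to $H_F$. Finally,
$$\langle u,C^{-1}u\rangle=\min\{\|v\|^2:v\perp\mathcal V_0,\ P_{H_F}v=u\}=\|u\|^2+\Gamma(u).$$
Thus $\mathbb EY\le\mathbb E\log\det(I+\Gamma)\le\mathbb E\operatorname{tr}\Gamma$.

*Step 2: each point of $\mathcal Z$ contributes to $Y$.* By Fact 2.1, outside negligible probability, $|\langle\hat G,\phi_{j_F}(t_q)\rangle-F(t_q)|\le\ell$ at all probes. Together with (5.3) and (5.1), this gives
$$|\langle\hat G,\phi_{j_F}(t)\rangle|\ge K^i/(3s_F)\qquad(t\in D_{F,i}).$$

By (R1), all high readings are taken in $D_{F,i+1}$. Their functionals have Gram matrix $\succeq I/K$. So by (2.1), $\|P_{\mathcal U}\phi_{j_F}(t)\|$ is negligible for $t\in\mathcal Z$.

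The revealed masks are orthogonal to $\mathcal H$, so $\mathbb E\|P_{\mathcal U}G\|^2\le\mathbb E\operatorname{tr}(P_{\mathcal H}P_{\mathcal V})$ is at most the maximal number of readings. Hence $\|P_{\mathcal U}G\|\le K^{O(1)}$ with probability $1-o(1)$. It follows that
$$|\langle(P_{\mathcal H}-P_{\mathcal U})\hat G,\phi_{j_F}(t)\rangle|\ge K^i/(4s_F)\qquad(t\in\mathcal Z).$$
By (2.1), the vectors $\phi_{j_F}(t)$, $t\in\mathcal Z$, have Gram matrix $\preceq2I$. Thus $|\mathcal Z|\le32s_F^2K^{-2i}Y$. Step 1, Lemma 5.5 and Markov's inequality finish the proof. ∎

### 5.7 Proof of Theorem 3.1

Apply Lemma 5.6 to all $O(1)$ pairs $(F,i)$. For each pair, take a maximal set $\mathcal Z_{F,i}$ as in that lemma. Every point of $D_{F,i}$ is within $\rho$ of $\mathcal Z_{F,i}$ or of $D_{F,i+1}$. Hence $D_F$ lies within $k\rho$ of $\bigcup_i\mathcal Z_{F,i}$, and
$$\mathsf N_{j_F}(D_F)\lesssim K^{-1}\cdot\delta s_F^2K^{b_F+j_F}.$$
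So with probability $1-o(1)$, (5.4) holds for the stopped run *including its last point*. On this event the run was never stopped.

For $F=T_*$, the right side of (5.4) equals $\ell^2K^{1-r}<1$. Thus $D_{T_*}$ is empty, and by (5.3) the output lies outside $\mathcal A$.

On regular realizations, the simulated run can be coupled to the true run outside negligible probability. Let $\hat\pi$ be the true output law. By Lemmas 5.2 and 5.3,
$$\mathbb E\big[(\pi(\mathcal A)-\hat\pi(\mathcal A))\,\mathbf 1_{\rm regular}\big]=1-o(1).$$
Some $g\in\mathcal G$ therefore has $\|\hat\pi-\pi\|_{\mathsf{TV}}=1-o(1)$.

Finally, choose $r$ with $8/r<\epsilon$, so that $d^{1/2-\epsilon}=o(Q)$. If an algorithm makes at most $d^{1/2-\epsilon}$ calls in expectation, truncating it after $Q$ calls changes its output law by $o(1)$. This proves the theorem. ∎

## 6 Proof of the masking lemma

We represent a vector-valued function of $t$ by an operator between tensor powers. At each scale we remove a part of low rank and pass the remainder to the next scale. Its squared operator norm usually drops by a factor of about $K$ in doing so.

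### 6.1 Sets and operators

For $j_0<j\le J$ and an integer $a$, let $E_j^a$ be the union of the sets $D_{j',m}$ with $j'\ge j$ and $j'-m\le a$. Fix a minimal cover of each $D_{j',m}$, and let $C_j^a$ be the union of the corresponding centers. Then $|C_j^a|=O(BK^a)$, and every point of $E_j^a$ is within $k\ell K^{-j/2}$ of $C_j^a$. Moreover,
$$E_{j+1}^a\subseteq E_j^a\subseteq E_j^{a+1},\qquad X\subseteq E_j^j,\qquad E_j^{-2k}=\varnothing.$$

Define
$$R_j=\mathsf E^{\otimes(K^j+K^{j_0})},\qquad R'_j=\mathsf E^{\otimes(K^j-K^{j_0})}.$$
Let $\psi_j(t)\in R_j$ and $\psi'_j(t)\in R'_j$ be the corresponding tensor powers of $\phi(t)$. For a linear map $A:R_j\to H_{j_0}\otimes R'_j$, put
$$A[t]=(I\otimes\psi'_j(t)^{\mathsf T})A,\qquad\sigma_A(t)=A[t]\,\psi_j(t)\in H_{j_0}.$$
Reshaping $A$ gives a map $L:H_j\to H_{j_0}$ with $\sigma_A(t)=L\phi_j(t)$ and $\|L\|_{\rm HS}=\|A\|_{\rm HS}$. Also, $\|\sigma_A(t)\|\le\|A\|_{\rm op}$.

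For $j<J$, let $\Pi_j^a$ project onto the span of $\{\psi_j(c):c\in C_{j+1}^a\}$. These projections increase with $a$ and have rank $O(BK^a)$. For $t\in E_{j+1}^a$ with nearest center $c$,
$$\|(I-\Pi_j^a)\psi_j(t)\|^2\le2K^j\,\mathsf d(t,c)^2=O(\ell^2/K).\tag{6.1}$$

Write $R_{j+1}=R_j\otimes N_j$ and $R'_{j+1}=R'_j\otimes N_j$, where $N_j=\mathsf E^{\otimes(K^{j+1}-K^j)}$. Let $\nu(t)\in N_j$ be the tensor power of $\phi(t)$. Among the factors of $N_j$, choose $b=\lfloor K/4\rfloor$ disjoint blocks, each a copy of $R_j$.

Let $\mathcal C^a$ be the sum over these blocks of $I-\Pi_j^a$, and let $Y^a$ be the spectral projection of $\mathcal C^a$ onto $[0,\ell^3]$. The $Y^a$ commute and increase with $a$.

In the product vector $\nu(t)$, the spectral distribution of $\mathcal C^a$ is binomial. By (6.1), its mean is $O(\ell^2)$ when $t\in E^a_{j+1}$. The Chernoff bound shows that
$$\|(I-Y^a)\nu(t)\|\ \text{ is negligible for }t\in E_{j+1}^a.\tag{6.2}$$

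Let $\mathsf S$ project $R_{j+1}$ onto the tensors that are invariant under permutations of the $b+1$ copies of $R_j$. We claim that
$$\big\|\big((I-\Pi_j^a)\otimes Y^a\big)\mathsf S\big\|_{\rm op}^2\le\frac{\ell^3+1}{b+1}\lesssim\frac1K.\tag{6.3}$$
To see this, let $\widetilde{\mathcal C}$ be the sum of $I-\Pi^a_j$ over all $b+1$ copies, and let $\widetilde Y$ be its spectral projection onto $[0,\ell^3+1]$. Then
$$(I-\Pi_j^a)\otimes Y^a\preceq\big((I-\Pi_j^a)\otimes I\big)\widetilde Y.$$
For an invariant unit vector $v$, the quadratic form of the right side equals $\langle v,\widetilde{\mathcal C}\,\widetilde Yv\rangle/(b+1)$ by symmetry. This proves (6.3).

### 6.2 Proof of Lemma 4.1

We build a tree with $O(1)$ nodes. A node at stage $j$ consists of an operator $A:R_j\to H_{j_0}\otimes R_j'$ with $\|A\|_{\rm op}\le1$ and an integer *type* $a\in[-2k,j]$. Every node will satisfy
$$\|A[t]\|_{\rm op}\ \text{ is negligible for }t\in E_j^{a-1}.\tag{6.4}$$
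The root has stage $j_0+1$ and type $-2k$. Its operator is the identity of $R_{j_0+1}=H_{j_0}\otimes R'_{j_0+1}$. Thus $\sigma_A=\phi_{j_0}$, and (6.4) holds vacuously.

**One step.** Consider a node $(A,a)$ at stage $j<J$, and put $\Pi=\Pi_j^{a+r}$. Add the reshaping of $A\Pi$ to $L_{j,m}$, where $m=j-a+1\in[1,3k]$. Since $D_{j,m}\subseteq E_j^{a-1}$, (6.4) gives conclusion (2).

For each $a'\in\{a,\dots,j+1\}$, create a child of type $a'$ with operator
$$A'=\big(A(I-\Pi)\otimes\Delta^{a'}\big)\mathsf S,\qquad\Delta^a=Y^a,\qquad\Delta^{a'}=Y^{a'}-Y^{a'-1}\quad(a'>a).$$
Then $\|A'[t]\|_{\rm op}\le\|A[t]\|_{\rm op}\,\|\Delta^{a'}\nu(t)\|$. Let $t\in E_{j+1}^{a'-1}$. If $a'=a$, the first factor is negligible by (6.4). If $a'>a$, the second factor is negligible by (6.2). So the children satisfy (6.4).

Since $\mathsf S\psi_{j+1}(t)=\psi_{j+1}(t)$, we also have
$$\sum_{a'}\sigma_{A'}(t)=\|Y^{j+1}\nu(t)\|^2\,\sigma_{A(I-\Pi)}(t).$$
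For $t\in X\subseteq E_{j+1}^{j+1}$, (6.2) now gives, up to a negligible error,
$$\sigma_A(t)=\sigma_{A\Pi}(t)+\sum_{a'}\sigma_{A'}(t).\tag{6.5}$$

**Decay of norms.** We always have $\|A'\|_{\rm op}\le\|A\|_{\rm op}$. If $a'\le a+r$, then $\Delta^{a'}\preceq Y^{a+r}$, and (6.3) gives $\|A'\|^2_{\rm op}\lesssim\|A\|^2_{\rm op}/K$.

Types never decrease along a path, and they lie in $[-2k,k]$. So a path has at most $3k/r=3r$ steps with $a'>a+r$. Every node at stage $j$ therefore satisfies
$$\|A\|_{\rm op}^2\lesssim K^{j_0+1-j+3r}.\tag{6.6}$$

**Conclusion.** By (6.6), the operator removed at a node of stage $j$ and type $a$ satisfies
$$K^m\|A\Pi\|_{\rm HS}^2\le K^m\|A\|^2_{\rm op}\operatorname{rank}\Pi\lesssim K^{j-a+1}\cdot K^{j_0+1-j+3r}\cdot BK^{a+r}=BK^{j_0+4r+2}.$$
There are $O(1)$ nodes, so (1) follows.

Iterating (6.5) shows that on $X$, up to a negligible error, $\phi_{j_0}-\sum_{j,m}L_{j,m}\phi_j$ is the sum of $\sigma_A$ over the nodes at stage $J$. Then (6.6) gives (3). ∎

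## 7 Conclusion

We have shown that well-conditioned composite log-concave sampling requires $d^{1/2-o(1)}$ RGO calls, which matches the upper bound of [LC26] in the exponent. The obstruction persists when the smooth term is fully known. It therefore cannot be removed by better integrators or by higher-order information about $f$.

**Limitations.** We have not quantified the $o(1)$ in the exponent, and the optimal joint dependence on $\kappa$ and $d$ remains open. The theorem concerns RGO access to $g$. It does not cover algorithms that can also evaluate $g$, its proximal map, or the normalizing constant of the RGO. It is a worst-case statement, and structured choices of $f$ or $g$ may admit faster samplers.
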